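# When Nobody Knows Who Is Last: Latency Rents in All-Pay Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a first-price auction for a volatile asset, a bidder known to move $T$ after his rival earns a rent of order $\sigma\sqrt T$. We ask what happens when bidding times are private, and find that the answer depends on whether losers pay. Two risk-neutral bidders observe a martingale price history up to independent private times, and there is no reserve price. If the times have the same distribution, every equilibrium of the all-pay auction costs the seller at most 20 times the variance of the return. In the Black–Scholes model with times uniform on $[0,T]$ and $\sigma^2T$ small, this cost has exact order $\sigma^4T^2$, while the first-price auction still costs at least a constant times $\sigma\sqrt T$. Secretly securing the last position in the all-pay auction is then worth only order $\sigma^2T$. When the common distribution has two points, we find the rent exactly: it is one leg of a zero-cost collar. We also give bounds for bidders whose times have different distributions.

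## 1 Introduction

A bidder who acts later has seen more of the price, even if he cannot see the other bids. Moallemi, Pai and Robinson (2025) price this advantage in a first-price auction. If Alice bids at time $0$ and Bob at time $T$, with no reserve, Bob's profit is the value of an exchange option. With volatility $\sigma$ and initial price 1, this is about $\sigma\sqrt{T/\pi}$. The square root makes very small timing advantages disproportionately valuable.

In that model Alice knows that any rival is better informed than she is. On a real network, delays fluctuate, and a bidder can know her own timing without knowing her rival's. Does the rent survive when nobody knows who is last?

In the first-price auction it does. In the all-pay auction, where the loser also pays her bid, it nearly disappears. Write $\nu=\sigma^2T$, and let the two times be independent and uniform on $[0,T]$. In the Black–Scholes model, the seller's loss behaves as follows as $\nu\to0$.

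| | First-price | All-pay |
|---|---|---|
| Times public (known equilibria) | $\Theta(\sqrt\nu)$ | $\Theta(\sqrt\nu)$ |
| Times private (every equilibrium) | $\Omega(\sqrt\nu)$ | $\Theta(\nu^2)$ |

Our results assume risk neutrality, no reserve price, and bidding times that are independent of each other and of the price.

1. **A variance bound.** For any positive square-integrable martingale price and any common distribution of times, the all-pay loss is at most $20\operatorname{Var}(p_T)$, where $p_0=1$. More precisely, it is controlled by how well a process of bounded speed can track the price (Theorem 1).
2. **An exact formula.** If each bidder is independently informed with the same probability and otherwise uninformed, one leg of a zero-cost collar replaces the exchange option (Theorem 2).
3. **Unequal bidders.** In the Black–Scholes model, the loss is $O(\nu)$ if both times have densities bounded above and away from zero. It is exponentially small in $1/\nu$ if each bidder has a fixed positive chance of bidding exactly at $T$, even if Bob always does (Theorems 3 and 5).
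4. **Sharp rates.** We prove the bottom row of the table (Theorems 4 and 5). In that setting, secretly becoming last in the all-pay auction is worth $\Theta(\nu)$ (Theorem 6).

The intuition comes from the all-pay auction with a known value $v$, where a rival who bids uniformly on $[0,v]$ leaves no profit. When the rival's time is hidden, it is enough that her bid be uniform on $[0,v]$ *on average over her possible times*. Her early types can supply most of this distribution without knowing $v$, and her late types can fill in the rest. Only price moves that come too late to be filled in create rents.

### 1.1 Applications

The two formats are the extreme treatments of a failed blockchain transaction. With revert protection a losing bid costs nothing, and with full forfeiture it is paid. Zhu et al. (2024) show that, when the value is commonly known, the forfeited fraction of the priority fee does not affect revenue. With a moving price and private timing, we find that the two extremes give losses of different orders.

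The all-pay rule needs no timestamps and no knowledge of volatility or latency. Its drawback is that bidders risk losses comparable to the prize, so risk neutrality is a substantive assumption.

### 1.2 Literature Review

The first-price auction with one informed bidder was solved by Engelbrecht-Wiggans, Milgrom and Weber (1983). Moallemi, Pai and Robinson (2025) add a reserve price and the option interpretation. They also allow Bob to be absent, but Alice is never the better informed bidder. Moallemi, Pai, Robinson and Schlegel (2026) allow several information sources with public delays, and again find rents proportional to a standard deviation. Piccione and Tan (1996) study first-price bidding when expertise is private.

All-pay auctions with a commonly known informational advantage are studied by Wärneryd (2013), Siegel (2014) and Einy et al. (2017). Correlated information permits surplus extraction by tailored mechanisms (Crémer and McLean, 1988), and it can favor the all-pay format (Krishna and Morgan, 1997).

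The closest work is that of Rentschler and Turocy (2016), Chi (2018), and Chi, Murto and Välimäki (2019). These papers analyze non-monotone all-pay equilibria with finitely many signals. The observation that overlapping bid distributions can eliminate information rents belongs to this literature. Our contribution is to bound the rents for general martingale information, including when they cannot be eliminated, and to obtain sharp rates and the collar formula.

We use two known tools: the strategic equivalence of two-bidder all-pay auctions to zero-sum games (see Pavlov, 2023), and deviation to a uniform bid (Syrgkanis and Tardos, 2013). Our tracking problem is a relative of the bounded-velocity follower of Beneš, Shepp and Witsenhausen (1980).

## 2 Model

1. One good is for sale. Its price $(p_s)_{0\le s\le T}$ is a strictly positive, càdlàg, square-integrable martingale with $p_0=1$. The filtration $(\mathcal F_s)$ satisfies the usual conditions, and $\mathcal F_0$ is trivial. The common value is $v=p_T$.
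2. Alice ($i=1$) and Bob ($i=2$) have bidding times $\tau_i\sim\mu_i$ on $[0,T]$, independent of each other and of $\mathcal F_T$.
3. Bidder $i$ observes $\tau_i$ and the history $\mathcal F_{\tau_i}$, and submits a possibly randomized bid $B_i\ge0$. She sees neither the rival's time nor the rival's bid.
4. The higher bid wins, with ties broken by a fair coin. Both bids are paid in the all-pay auction. Only the winning bid is paid in the first-price auction.

We study Bayesian Nash equilibria. Unless stated otherwise, the auction is all-pay. If $\Pi_i$ is bidder $i$'s expected profit, the seller's **loss** is
$$\mathcal L=1-\text{expected revenue}=\Pi_1+\Pi_2 .$$

**Ranks.** For a bidder with distribution $\mu$, let $q$ be the right-continuous quantile function. Write $\tau=q(t)$, where the *rank* $t$ is uniform on $[0,1)$. She can generate $t$ from $\tau$ by private randomization, so we let her observe it. Put
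$$\mathcal H_t=\mathcal F_{q(t)},\qquad X_t=p_{q(t)}=\mathbb E[v\mid\mathcal H_t].$$
A strategy is an $(\mathcal H_t)$-progressively measurable choice of bid distribution.

**Tracking error.** A random variable $z$ has *speed* $\kappa$ for this bidder if $z=1+\int_0^1w_t\,dt$ for a progressive process with $|w_t|\le\kappa$. Define
$$R(\mu)=\inf\{\mathbb E(v-z)^2:\ z\text{ has speed }1/8\}.$$
Taking $z=1$ gives $R(\mu)\le\operatorname{Var}(v)$.

**The public benchmark.** Suppose $\tau_1=0$, $\tau_2=T$, and $v$ has a density. Let $v'$ be an independent copy of $v$, and set $\beta(x)=\mathbb E[v'\mathbf 1\{v'<x\}]$. In the known all-pay equilibrium, Bob bids $\beta(v)$ and Alice bids $\beta(v')$. Indeed, the bid $\beta(x)$ earns Alice zero and earns Bob $\mathbb E[(v-v')\mathbf 1\{v'<x\}\mid v]$, which is maximal at $x=v$. The loss is the exchange option $\mathbb E(v-v')^+$, as in the first-price auction.

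### 2.1 Application to On-Chain Auctions

Think of $\tau_i$ as the time of the latest market data that a searcher can act on before the block deadline. She knows how fresh her own feed is, but knows only the distribution of her rival's delay. The prize may be a token. It may also be the right to fill a limit order at a later settlement time, in which case $p$ is the price of that option.

## 3 Results

### 3.1 Equilibrium in the Baseline Model

**Theorem 1.** *The all-pay auction has an equilibrium for every $\mu_1,\mu_2$. If $\mu_1=\mu_2=\mu$, every equilibrium satisfies*
$$\mathcal L\le20\,R(\mu)\le20\operatorname{Var}(v).$$

**Corollary 1.** *With $n\ge2$ bidders whose times are i.i.d. with law $\mu$, every symmetric equilibrium satisfies $\mathcal L\le15n\,R(\mu)$.*

We do not claim existence for $n\ge3$. Proofs not given in the text are in the appendix.

#### Proof of Theorem 1

For a strategy with bid $B$, define
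$$G(b)=\mathbb P(B\le b\mid\mathcal F_T),\qquad \rho=2\,\mathbb E[B\mid\mathcal F_T].$$
These average over the bidder's rank and randomization, holding the price path fixed.

**Lemma 1.** *An equilibrium exists, and in every equilibrium rank $t$ bids at most $X_t$, almost surely. If $\mu_1=\mu_2$ and $(\beta_1,\beta_2)$ is an equilibrium, then so are $(\beta_1,\beta_1)$ and $(\beta_2,\beta_2)$. In a symmetric equilibrium, $G$ is almost surely atomless.*

Revenue under $(\beta_1,\beta_2)$ is the average of the revenues in these two symmetric equilibria. We may therefore fix a symmetric equilibrium, so that $\mathcal L=\mathbb E[v-\rho]$.

Given the path, a bid $b$ earns $U(b)=vG(b)-b$. Let $U_t(b)=\mathbb E[U(b)\mid\mathcal H_t]$, in a version that is progressive and continuous in $b$, and let $V_t=\sup_bU_t(b)\ge0$. Almost every rank almost surely bids a maximizer of $U_t$. Hence
$$\mathcal L=2\int_0^1\mathbb EV_t\,dt. \tag{1}$$

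The next lemma uses the defining feature of latency: a later type knows everything an earlier type knows about the price.

**Lemma 2.** *For every constant $b\ge0$, we have $\mathbb EU(b)\le0$.*

*Proof.* Draw $N$ independent ranks, each with its own randomization, and sort them as $t_1<\dots<t_N$. Let $b_1,\dots,b_N$ be their equilibrium bids along the same price path. Put $m_0=b$ and $m_k=\min(m_{k-1},b_k)$.

Condition on the ranks and randomizations. Both $m_{k-1}$ and $b_k$ are then $\mathcal H_{t_k}$-measurable, and $b_k$ maximizes $U_{t_k}$. Since $m_k$ equals one of these two bids, $U_{t_k}(m_k)\ge U_{t_k}(m_{k-1})$. Thus $\mathbb EU(m_k)\ge\mathbb EU(m_{k-1})$, and
$$\mathbb EU(b)\le\mathbb EU(m_N)\le\mathbb E\big[v\,G(\min_kb_k)\big]=\frac1{N+1}.$$
The equality holds because, given the path, the unsorted bids are i.i.d. from the atomless law $G$. Let $N\to\infty$. ∎

We next construct a deviation that is uniform on $[0,y]$ along every path, although no rank need know $y$.

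**Lemma 3.** *Let $y=1+\int_0^1w_t\,dt$ have speed $1/4$. Set*
$$u_t=w_t+\tfrac14,\qquad y_t=\tfrac34+\int_0^tu_r\,dr,\qquad\alpha_t=\frac{t\,u_t}{y_t}.$$
*Let rank $t$ bid $y_t$ with probability $\alpha_t$, and otherwise bid uniformly on $[0,y_t]$. Then:*

*(a) Given $\mathcal F_T$, the bid is uniform on $[0,y]$.*

*(b) The strategy is a mixture, with weights $1/3$ and $2/3$, of the uniform bid on $[0,3/4]$ and another strategy.*

*(c) Against any rival strategy with $\rho\in L^2$, its profit $P$ satisfies*
$$2P\ge\mathbb E[v-\rho]-\mathbb E\,\frac{(v-y)(\rho-y)}{y}. \tag{2}$$

*Proof.* We have $0\le u_t\le1/2$, $3/4\le y_t\le5/4$ and $y_1=y$. In particular $0\le\alpha_t\le2/3$. For continuous $f$ and almost every $t$,
$$\frac d{dt}\left[\frac t{y_t}\int_0^{y_t}f(b)\,db\right]=\alpha_tf(y_t)+\frac{1-\alpha_t}{y_t}\int_0^{y_t}f(b)\,db .$$
Integrating over $t$ proves (a).

Every rank puts density at least $(y_t-\frac12)/y_t^2\ge4/9$ on $[0,3/4]$, which proves (b).

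Finally, $\int_0^yG(b)\,db\ge y-\rho/2$. By (a),
$$2P=\mathbb E\Big[\frac{2v}y\int_0^yG(b)\,db-y\Big]\ge\mathbb E\Big[2v-\frac{v\rho}y-y\Big],$$
which rearranges to (2). ∎

By Lemma 2, the first component in (b) earns at most zero. The second earns at most the equilibrium profit $\mathcal L/2$. Thus $2P\le\frac23\mathcal L$, and (2) gives
$$\mathcal L\le3\,\mathbb E\,\frac{(v-y)(\rho-y)}y\qquad\text{for every $y$ of speed }1/4. \tag{3}$$

It remains to choose $y$. We take a tracker of $v$ and move it slightly toward $\rho$. Fix $z$ of speed $1/8$ and put $d=v-z$. Let $\bar b_t\in[0,X_t]$ be the mean bid of rank $t$ given the path, so $\rho=2\int_0^1\bar b_t\,dt$. The truncation
$$\hat\rho=2\int_0^1\min(\bar b_t,\tfrac32)\,dt$$
has speed 2. Since $z\le9/8$, the inequalities of Minkowski and Jensen show that $e=\rho-\hat\rho$ satisfies
$$\|e\|_2\le2\int_0^1\|(X_t-\tfrac32)^+\|_2\,dt\le2\|(v-\tfrac32)^+\|_2\le2\|d\|_2. \tag{4}$$

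Take $y=(15z+\hat\rho)/16$, which has speed $31/128<1/4$. With $x=v-y$ we have $\rho-y=15(d-x)+e$. Therefore
$$(v-y)(\rho-y)=x(15d+e)-15x^2\le\frac{(15d+e)^2}{60}.$$
Using $y\ge3/4$ in (3), we get $\mathcal L\le\frac{17^2}{15}\mathbb Ed^2\le20\,\mathbb Ed^2$. Taking the infimum over $z$ proves Theorem 1. ∎

### 3.2 Equilibrium Payoffs

With two possible times, the rent can be computed exactly.

**Theorem 2.** *Suppose each bidder's time is $T$ with probability $\lambda\in(0,1)$ and $0$ otherwise. In every equilibrium,*
$$\mathcal L=2\lambda\,\mathbb E\big((1-\lambda)v-k\big)^+,$$
*where $k$ is any solution of*
$$\mathbb E\big((1-\lambda)v-k\big)^+=\mathbb E(k-v)^+. \tag{5}$$

The left side of (5) is nonincreasing in $k$ and the right side is nondecreasing, so all solutions give the same value.

Equation (5) describes a zero-cost collar: a put struck at $k$ pays for $1-\lambda$ calls struck at $k/(1-\lambda)$. In a symmetric equilibrium, a late bidder earns the value of either leg. The possibility of a late rival pushes the two strikes apart. In particular, the loss is zero exactly when $(1-\lambda)\operatorname{ess\,sup}v\le\operatorname{ess\,inf}v$.

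### 3.3 Extension: Unequal Latencies

Lemma 2 needs a common distribution of times. Without it, we obtain weaker bounds in terms of the same tracking error.

**Theorem 3.** *Let $R=\max(R(\mu_1),R(\mu_2))$. There is an absolute constant $C$ such that, in every equilibrium:*

*(a) $\mathcal L\le C\,(R\,\mathbb Ev^2)^{1/4}$.*

*(b) If $\mu_1\le\Lambda\mu_2$ and $\mu_2\le\Lambda\mu_1$ as measures, then $\mathcal L\le C\sqrt{\Lambda R}$.*

## 4 Continuous-Time Setting and Comparative Statics

Let $p_s=\exp(\sigma Z_s-\sigma^2s/2)$, where $Z$ is a Brownian motion with its usual filtration. We fix the laws of $\tau_i/T$ and take $\nu=\sigma^2T$ small. Constants may depend on these laws, but not on $\nu$ or the equilibrium.

By Margrabe (1978), the exchange option for total variance $\nu$ is worth
$$\mathrm{Ex}(\nu)=2\Phi(\sqrt{\nu/2})-1\sim\sqrt{\nu/\pi},$$
where $\Phi$ is the standard normal distribution function. If both times are announced, the benchmark equilibria of both formats lose $\mathbb E\,\mathrm{Ex}(\sigma^2|\tau_1-\tau_2|)$.

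Hiding the times cannot improve this order in the first-price auction. We do not prove existence for that format, so we state the bound also for $\varepsilon$-equilibria, in which no deviation gains more than $\varepsilon$ ex ante.

**Theorem 4.** *Suppose $\mathbb P(\tau_1\ne\tau_2)>0$. There is $c>0$ such that, for all small $\nu$ and $0\le\varepsilon\le\sqrt\nu$, every $\varepsilon$-equilibrium of the first-price auction has $\mathcal L\ge c\sqrt\nu-2\varepsilon$.*

**Theorem 5.** *For small $\nu$, the following hold in every equilibrium of the all-pay auction.*

*(a) Suppose both bidders have $\mathbb P(T-\tau_i\le uT)=u^\gamma$ for $u\in[0,1]$, where $\gamma>1/2$. Then*
$$\mathcal L=\Theta\big(\nu^{2\gamma/(2\gamma-1)}\big).$$
*For uniform times, $\mathcal L=\Theta(\sigma^4T^2)$.*

*(b) If each $\tau_i/T$ has a density bounded above and away from zero on $[0,1]$, then $\mathcal L=O(\nu)$.*

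*(c) If $\mathbb P(\tau_i=T)>0$ for both bidders, then $\mathcal L\le Ce^{-c/\nu}$ for some $C,c>0$.*

To understand the exponent for uniform times, consider the last fraction $s$ of the ranks. They can adjust the bid distribution by order $s$, while the price still moves by order $\sqrt{\nu s}$. They fall behind when $s$ is of order $\nu$. A fraction of order $\nu$ of the types then earns a rent of order $\nu$ each.

For scale, take 5% daily volatility and times uniform over one second. The public benchmark loses about $0.5$ basis points. The variance bound of Theorem 1 alone puts the all-pay loss with private times below $0.006$ basis points.

## 5 Value of Timing Games

A small average rent could conceal a large reward for being last. Suppose a bidder secretly arranges to bid at $T$, while the rival keeps her equilibrium strategy. Let $\Pi_{\rm last}$ be his best expected profit.

**Theorem 6.** *In the setting of Theorem 5(a), every all-pay equilibrium has*
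$$\Pi_{\rm last}=\Theta\big(\nu^{\gamma/(2\gamma-1)}\big),$$
*and the gain over the bidder's equilibrium profit has the same order. In every first-price $\varepsilon$-equilibrium with $\varepsilon\le\sqrt\nu$, we have $\Pi_{\rm last}=\Omega(\sqrt\nu)$.*

For uniform times, the all-pay reward per unit of time, $\Pi_{\rm last}/T$, is therefore of order $\sigma^2$. The first-price reward per unit of time is at least of order $\sigma/\sqrt T$, which diverges as networks get faster.

Two cases remain open. One is partial forfeiture of losing bids. The other is that Bob is publicly known to bid at $T$ while Alice's time is uniform. There, Theorem 3 gives only $O(\sqrt\nu)$.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

A bid above $X_t$ has negative conditional profit, so replacing it by zero is a strict improvement. Ties have probability zero in equilibrium, since raising all one's bids by $\delta\downarrow0$ gains $\frac12\mathbb E[v\mathbf 1\{\text{tie}\}]$ in the limit. In a symmetric equilibrium the bids are i.i.d. from $G$ given the path, so $G$ is almost surely atomless.

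For strategies with integrable bids, define
$$K=\mathbb E[v\mathbf 1\{\text{Alice wins}\}-B_1+B_2]=\Pi_1+\mathbb EB_2=1-\Pi_2-\mathbb EB_1.$$
Equilibria are exactly the saddle points of $K$, with Alice maximizing. If $\mu_1=\mu_2$ and $(\beta_1,\beta_2)$ is a saddle point, so is $(\beta_2,\beta_1)$. Saddle points are interchangeable, which gives the two symmetric equilibria.

For existence, first restrict bids to $[0,X_t+1]$. Identify a strategy with its conditional distribution function, a function of $(t,\omega,b)$. Each strategy set is then convex and weak* compact in $L^\infty$. Define $K_\epsilon$ by adding independent uniform noise on $[-\epsilon,\epsilon]$ to $B_1-B_2$ when choosing the winner. With one strategy fixed, $K_\epsilon$ is a constant plus the integral of the other distribution function against an $L^1$ function.

A separately affine and separately continuous function on a product of compact convex sets has a saddle point (Sion, 1958). Take one for each $\epsilon$. Along a subnet with $\epsilon\to0$, they converge to some $(\beta_1,\beta_2)$, and their values converge to some $K^*$.

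If a restricted strategy $\beta_2'$ has uniformly bounded bid densities, then $K_\epsilon(\cdot,\beta_2')\to K(\cdot,\beta_2')$ uniformly. Hence $K(\beta_1,\beta_2')\ge K^*$.

Now take any $\beta_2'$. Replace its bids above $X_t$ by zero, and then add uniform noise on $[0,\delta]$, with $\delta\le1$. The result is restricted and has bounded densities. The first step does not raise $K$. As $\delta\downarrow0$, the second only resolves ties in Bob's favor, which does not raise $K$ either. So $K(\beta_1,\beta_2')\ge K^*$ for all $\beta_2'$. Symmetrically, $K(\beta_1',\beta_2)\le K^*$ for all $\beta_1'$. Thus $(\beta_1,\beta_2)$ is a saddle point. ∎

### A.2 Proof of Corollary 1

As before, bids are at most $X_t$, and $G$ is atomless because an atom would give an $n$-way tie with positive probability. Now $U(b)=vG(b)^{n-1}-b\le vG(b)$, so Lemma 2 holds with the same proof. Put $\rho=n\,\mathbb E[B\mid\mathcal F_T]$.

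In Lemma 3, replace the uniform law by $H_y(b)=(b/y)^{1/(n-1)}$ on $[0,y]$, and take $\alpha_t=tu_t/((n-1)y_t)$. Differentiating $t\int f\,dH_{y_t}$ shows that the bid has law $H_y$ given the path. Every rank puts weight at least $(1-\alpha_t)(3/(4y_t))^{1/(n-1)}\ge1/3$ on $H_{3/4}$.

The mean of $H_y$ is $y/n$. Convexity of $x^{n-1}$ gives
$$\int G^{n-1}dH_y\ge\frac1n+\frac1y\int_0^y(G-H_y)\,db\ge\frac1n+\frac{y-\rho}{ny}.$$
So (2) holds with $nP$ in place of $2P$, and (3) follows.

The truncation $\hat\rho=n\int_0^1\min(\bar b_t,\frac32)\,dt$ has speed $3n/2-1$, and $\|e\|_2\le n\|d\|_2$. With $M=12n-9$, the variable $y=(Mz+\hat\rho)/(M+1)$ has speed $1/4$. Completing the square as before gives $\mathcal L\le(M+n)^2R(\mu)/M\le15nR(\mu)$. ∎

### A.3 Proof of Theorem 2

By Lemma 1, it suffices to treat a symmetric equilibrium. Write $\bar\lambda=1-\lambda$ and $G=A+F$. Here $A$ is the deterministic contribution of early bids, of mass $\bar\lambda$, and $F$ is the contribution of late bids, of mass $\lambda$. Both are atomless. By Lemma 2 and optimality of early bids, $\mathbb EU(b)=0$ on $\{0\}\cup\operatorname{supp}A$.

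A late bidder knows $U$, so $F$ is supported on its maximizers. At the lowest point $b_0$ of $\operatorname{supp}F$ we have $F(b_0)=0$. Since $U(b)\ge vA(b)-b$ everywhere, his profit is
$$W=\max_bU(b)=vA(b_0)-b_0=\max_b\,(vA(b)-b).$$

Let $k=\max\operatorname{supp}A\le1$. Let $h$ on $[0,\bar\lambda]$ be the lower convex envelope of the curve $\{(A(b),b):0\le b\le k\}$. It is continuous, with $h(0)=0$ and $h(\bar\lambda)=k$. The concave function $f(x)=vx-h(x)$ attains its maximum $W$ at $A(b_0)$. Define
$$\psi(x)=\min\Big\{\max_{x'\le x}f(x'),\ f(x)+\lambda v\Big\}.$$
This function is concave, and $\psi(0)=0$.

Let $(x,b)$ be an extreme point of the graph of $h$. Then $b$ is the smallest bid with $A(b)=x$, so $b\in\{0\}\cup\operatorname{supp}A$. We claim that $U(b)=\psi(x)$.

- If $b\le b_0$, then $F(b)=0$ and $f$ is nondecreasing on $[0,x]$. Both sides equal $f(x)$.
- If $b>b_0$, then $\psi(x)=\min\{W,f(x)+\lambda v\}\ge U(b)$, with equality if $F(b)=\lambda$. If $F(b)<\lambda$, let $b_1$ be the first point of $\operatorname{supp}F$ in $[b,\infty)$. As $f$ is nonincreasing beyond $A(b_0)$,
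$$W=U(b_1)\le f(A(b_1))+vF(b)\le f(x)+vF(b)=U(b),$$
so equality holds again.

Thus $\mathbb E\psi$ vanishes at every extreme point, including $x=0$ and $x=\bar\lambda$.

We now show that $W=(\bar\lambda v-k)^+$. This is immediate if $h$ is linear. Otherwise there is an interior extreme point, so the concave function $\mathbb E\psi$ vanishes identically. Since $\psi$ lies above its chord, it is then almost surely linear.

In this case let $a=h'(0+)$, so that $k>a\bar\lambda$. On $\{v>a\}$ we have $\psi'(0+)=v-a$, whereas $\psi(\bar\lambda)\le\max f<\bar\lambda(v-a)$. This contradicts linearity. Hence $v\le a$ almost surely, and $W=0=(\bar\lambda v-k)^+$.

Finally,
$$\psi(\bar\lambda)=\min\{W,v-k\}=(\bar\lambda v-k)^+-(k-v)^+.$$
So $\mathbb E\psi(\bar\lambda)=0$ is equation (5). Early bidders earn zero, and therefore $\mathcal L=2\lambda\,\mathbb EW$. ∎

### A.4 Proof of Theorem 3

Write $j$ for the rival of $i$, and $\rho_j=2\,\mathbb E[B_j\mid\mathcal F_T]$. Let $y^i$ have speed $3/16$ for bidder $i$, and put $x_i=v-y^i$. Let $P_i$ be her profit from the strategy of Lemma 3.

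Fix $s\in(0,1/2]$. For $t\ge1-s$ we have $\alpha_t\ge\frac12\cdot\frac1{16}\cdot\frac45=\frac1{40}$. Modify the strategy at these ranks by moving probability $1/40$ from the bid $y^i_t$ to the equilibrium bid of rank $1-(1-t)/s$. That rank is at most $t$, so the modification is feasible.

The imitated rank is uniform on $[0,1)$, so the new bids earn $\Pi_i$ on average. The replaced bids earn at most $\mathbb E[v-y^i_t]\le\mathbb Ex_i+s/2$. Since the modified strategy earns at most $\Pi_i$,
$$\Pi_i-P_i\ge\frac s{40}\Big(\Pi_i-\mathbb Ex_i-\frac s2\Big).$$
Sum over $i$, and use (2) with $\frac12\sum_j\mathbb E[v-\rho_j]=\mathcal L$. This gives
$$\frac s{40}(\mathcal L-s)\le\sum_i\mathbb E\left[\frac{x_i(\rho_j-y^i)}{2y^i}+\frac{s\,x_i}{40}\right]. \tag{6}$$

(a) Take $y^i$ of speed $1/8$ approaching the infimum $R(\mu_i)$. By Lemma 1, $\|\rho_j\|_2\le2\|v\|_2$. Cauchy–Schwarz in (6) gives $\mathcal L\le s+C\|v\|_2\sqrt R/s$.

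(b) Let $m_j(\tau)\in[0,p_\tau]$ be $j$'s mean bid at time $\tau$ given the path, and let $g=d\mu_j/d\mu_i\le\Lambda$. In terms of $i$'s ranks,
$$\rho_j=2\int_0^1g(q_i(t))\,m_j(q_i(t))\,dt.$$
Truncating $m_j$ at $3/2$ gives a variable $\hat\rho$ of speed $3\Lambda$ for $i$. For $z$ of speed $1/8$, put $d=v-z$ and $e=\rho_j-\hat\rho$. As in (4), $\|e\|_2\le2\Lambda\|d\|_2$.

Take $M=48\Lambda$ and $y^i=(Mz+\hat\rho)/(M+1)$, which has speed $3/16$. The bracket in (6) equals
$$\frac{x_i(Md+e+sy^i/20)-Mx_i^2}{2y^i}\le\frac{(Md+e+sy^i/20)^2}{8My^i}.$$
Its expectation is at most $C(\Lambda\mathbb Ed^2+s^2)$. Hence $\mathcal L\le C(s+\Lambda R/s)$.

In both parts we have $\mathcal L\le C(s+a^2/s)$ for all $s\in(0,1/2]$, where $a$ is the claimed bound without its constant. If $a\le1/2$, let $s\to a$. Otherwise use $\mathcal L\le1$. ∎

### A.5 Proof of Theorem 4

Rescale time so that $T=1$. Let $\theta$ be the largest point in the union of the two supports. Since $\mathbb P(\tau_1\ne\tau_2)>0$, we can label the bidders so that $\theta\in\operatorname{supp}\mu_2$ and $\delta=\mu_1([0,a])>0$ for some $a<\theta$. Replacing $v$ by $p_\theta$ changes no expected payoff. We use the bound $\mathbb E|p_{s'}-p_s|\le\sqrt{\nu(s'-s)}$.

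Put $H=8/\delta$ and $b^*=1+H\sqrt\nu$. Each bidder could replace all her bids of at least $b^*$ by zero. Adding the two resulting inequalities, with $B_{\max}=\max(B_1,B_2)$, gives
$$\mathbb E[(v-B_{\max})\mathbf 1\{B_{\max}\ge b^*\}]\ge-2\varepsilon.$$
Hence
$$H\sqrt\nu\;\mathbb P(B_{\max}\ge b^*)\le\mathbb E|v-1|+2\varepsilon\le3\sqrt\nu.$$
Also $\mathbb P(p_a<1-H\sqrt\nu)\le1/H$. So the event
$$E=\{\tau_1\le a,\ B_1<b^*,\ p_a\ge1-H\sqrt\nu\}$$
has probability at least $\delta-4/H=\delta/2$.

This event is independent of the Brownian increments after $a$. On $E$, reaching $b^*+\sqrt\nu$ requires a log return of only $O(\sqrt\nu)$. Thus there is $c_0>0$ such that, for all small $\nu$ and all $\tau\in[(a+\theta)/2,\theta]$,
$$\mathbb P(E\cap\{p_\tau\ge b^*+\sqrt\nu\})\ge c_0.$$

Let $h=\min\{c_0^2/4,(\theta-a)/2\}$. Let Bob bid $b^*$ if $\tau_2\ge\theta-h$ and $p_{\tau_2}\ge b^*+\sqrt\nu$, and bid zero otherwise. Given $\tau_2=\tau\ge\theta-h$, he earns at least
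$$c_0\sqrt\nu-\mathbb E|p_\theta-p_\tau|\ge c_0\sqrt\nu/2.$$
So this deviation earns at least $c\sqrt\nu$, where $c=\frac12c_0\,\mu_2([\theta-h,\theta])>0$. Therefore $\Pi_2\ge c\sqrt\nu-\varepsilon$. Since Alice can bid zero, $\Pi_1\ge-\varepsilon$. ∎

### A.6 Proof of Theorem 5

Put $\eta=1-1/(2\gamma)\in(0,1)$ and $s_*=\nu^{\gamma/(2\gamma-1)}$, so that $\sqrt\nu=s_*^\eta$.

**Tracking.** We first show that
$$1-q(t)/T\le D(1-t)^{1/\gamma}\ \text{ for all }t\quad\Longrightarrow\quad R(\mu)\le Cs_*^2, \tag{7}$$
where $C$ depends only on $D$ and $\gamma$.

Let $s_k=2^{-k}$, and choose $J$ with $s_J\le s_*<2s_J$. Put $Y_0=1$, and for $k\ge1$ put $Y_k=X_{1-s_k}$ and $\Delta_k=Y_k-Y_{k-1}$. For $\nu\le1$ and fixed $r$, lognormal increments satisfy $\|p_{s'}-p_s\|_r\le C_r\sigma\sqrt{s'-s}$. Consequently
$$\|\Delta_k\|_r\le C_r'\,s_k(s_*/s_k)^\eta,\qquad\|v-Y_J\|_2\le Cs_*.$$

For $1\le k\le J$, clip $\Delta_k$ to $[-s_k/16,s_k/16]$. Starting from $z=1$, add this amount at a constant rate over the ranks $[1-s_k,1-s_{k+1})$. The resulting $z$ has speed $1/8$.

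With $m=2/\eta$, the $k$th clipping error is at most $|\Delta_k|^m(16/s_k)^{m-1}$. Its $L^2$ norm is therefore at most $Cs_*^2/s_k$. These norms sum to $O(s_*)$, which proves (7).

**Upper bounds.** The upper bound in (a) follows from (7) and Theorem 1. Part (b) follows from (7) with $\gamma=1$ and Theorem 3(b).

For (c), let $\lambda=\min_i\mathbb P(\tau_i=T)$. Ranks above $1-\lambda$ know $v$, so $v$ clipped to $[1-\lambda/8,1+\lambda/8]$ has speed $1/8$. By the Gaussian tail bound,
$$R\le\|v-1\|_4^2\;\mathbb P(|v-1|>\lambda/8)^{1/2}\le Ce^{-c/\nu}.$$
Now apply Theorem 3(a).

**Lower bound in (a).** By Lemma 1, take a symmetric equilibrium. Let
$$A_t(b)=\mathbb P(B\le b,\ \text{rank}\le t\mid\mathcal F_T).$$
This is $\mathcal H_t$-measurable and atomless, with mass $t$, and $A_t\le G\le A_t+1-t$.

Fix $s\le1/2$ and $t_0=1-s$. Let $\bar m$ be the mean of the distribution $A_{t_0}/t_0$. Since $\mathcal L\ge0$, we have $\mathbb EB\le1/2$, so $\mathbb E\bar m\le1/(2t_0)$. A rank $t\ge t_0$ can bid zero or draw its bid from this distribution. Hence
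$$V_t\ge Q^+,\qquad\text{where }Q=\tfrac12t_0X_t-\bar m\ \text{ and }\ \mathbb EQ\ge-2s.$$

Let $Q'$ be a conditionally independent copy of $Q$ given $\mathcal H_{t_0}$. As $\bar m$ is $\mathcal H_{t_0}$-measurable,
$$\mathbb E|Q|\ge\tfrac12\mathbb E|Q-Q'|=\tfrac12t_0\,\mathrm{Ex}\big(\sigma^2(q(t)-q(t_0))\big).$$
For $t\ge1-s/2$, we have $q(t)-q(t_0)\ge(1-2^{-1/\gamma})Ts^{1/\gamma}$. Since $Q^+=(|Q|+Q)/2$, it follows that
$$\mathbb EV_t\ge c\,s\,(s_*/s)^\eta-s.$$
Take $s=\kappa s_*$ for a small enough constant $\kappa>0$. Then
$$\mathbb EV_t\ge\kappa s_*\qquad\text{for }t\ge1-\kappa s_*/2. \tag{8}$$
By (1), $\mathcal L\ge\kappa^2s_*^2$. ∎

### A.7 Proof of Theorem 6

By Lemma 1, the rival's strategy belongs to a symmetric equilibrium. In the notation of that equilibrium, $\Pi_{\rm last}=\mathbb E\max_bU(b)\ge\mathbb EV_t$. So (8) gives $\Pi_{\rm last}\ge\kappa s_*$.

Conversely, $G\le A_t+1-t$ and $U_t(b)\ge X_tA_t(b)-b$. Therefore
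$$\max_bU(b)\le V_t+(1-t)X_t+|v-X_t|.$$
Take expectations and average over $t\in[1-s_*,1)$. On this range $\mathbb E|v-X_t|\le\sqrt\nu\,s_*^{1-\eta}=s_*$. By (1) and Theorem 5(a),
$$\Pi_{\rm last}\le\frac{\mathcal L}{2s_*}+2s_*=O(s_*).$$
Each bidder's equilibrium profit is $O(s_*^2)$, so the gain is also $\Theta(s_*)$.

In the first-price auction, a bidder at time $T$ can simulate the deviation in the proof of Theorem 4, which earns at least $c\sqrt\nu$. The two distributions agree, so either bidder can play the role of Bob there. ∎
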